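# The Cost of Iteration in Difference-Based Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order derivative of a regression function can be estimated directly, by one variance-minimizing linear combination of the observations, or iteratively, by taking weighted symmetric difference quotients several times. We study how much variance the iteration costs on a given window, at interior points of an equidistant design. With real weights it costs almost nothing. For every order $p$ and all lags, the optimal weights come from distributing the zeros of a Jacobi polynomial among the stages. The variance ratio is an explicit product, equal to $1+O(r^{-2})$ for fixed $p$ and window width $r$. If the stages share a lag that tends to infinity and the weights are nonnegative or repeated, the limiting ratio is at least of order $(e/2)^{2p}/\sqrt p$, and this order is exact for nonnegative weights. Finally, suppose that one iteration with a common lag $k\ge2$ must deliver all derivatives up to order $p$. Relative to weights optimized separately for each order, its smallest possible worst-case variance ratio lies between two positive powers of $p$, uniformly in $k$.

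**Keywords:** Empirical derivative, Irregularities of distribution, Jacobi polynomial, Nonparametric derivative estimation, Optimal sequence

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $m$ is an unknown smooth function and the errors are independent with mean zero and variance $\sigma^2\in(0,\infty)$. There are two main difference-based ways to estimate $m^{(p)}(x_i)$.

The first is iterative. The *empirical derivatives* of Charnigo et al. (2011) and De Brabanter et al. (2013) start from $Y_i^{(0)}=Y_i$ and set

$$Y_i^{(L)}=\sum_{j=1}^{k_L}w_{j,L}\,\frac{Y_{i+j}^{(L-1)}-Y_{i-j}^{(L-1)}}{x_{i+j}-x_{i-j}},\qquad \sum_{j=1}^{k_L}w_{j,L}=1,\qquad L=1,\dots,p. \tag{2}$$

We call $k_L$ the lag of stage $L$. One run of (2) estimates all derivatives up to order $p$. For $p=1$ the variance is minimized by $w_{j,1}\propto j^2$, but the weights of later stages have been chosen heuristically.

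The second way is direct. Wang and Lin (2015) used weighted least squares on differences. Dai, Tong and Genton (2016) minimized the variance over all linear combinations on a window that satisfy given moment conditions. Their sequences are the least squares filters of Savitzky and Golay (1964), whose history is surveyed by Diekema and Koornwinder (2012). Subsequent work includes random designs (Liu and De Brabanter, 2018) and bias reduction (Chang and Braun, 2026). To our knowledge, the variance-minimizing weights in (2) have not been found for $p\ge2$.

In their Figure 2, Dai et al. (2016) found that the second-order empirical derivative has a clearly larger variance than their estimator on the same window. Is this loss caused by the particular weights, or by the iteration itself?

In this paper we show that the answer depends on what the iteration is asked to do. For a single derivative, we find the optimal weights exactly, and the loss vanishes as the window grows. With a large common lag, nonnegative or repeated weights cost a factor exponential in $p$. Our main result concerns estimating all orders in one run with a common lag. Here the iteration itself is costly: every choice of weights loses a power of $p$ at some stage, and an explicit choice loses only a power of $p$.

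Several of our tools come from other fields. Factoring a filter by grouping its zeros is standard in signal processing (Chan and Rabiner, 1973), and bit-reversed orderings are a known way to keep partial products small (Fischer and Reichel, 1989). Our lower bound is related to a problem of Erdős on the partial products $\prod_{j\le p}(z-z_j)$ with $|z_j|=1$. Wagner (1980) proved that their maxima on the unit circle are unbounded, and Beck (1991) proved growth by a power of $p$ along a subsequence. These results do not yield ours, because a variance is a squared $L_2$ norm, and a maximum can exceed an $L_2$ norm by a power of the degree. We also need uniformity in the lag. We combine the Riesz product method of Halász (1981) with the invariance of Cauchy laws that goes back to Boole (see Letac, 1977).

Section 2 treats a single derivative, and Section 3 treats several at once. Section 4 gives exact numerical comparisons, and Section 5 concludes. All proofs are in the appendices.

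## 2. Estimation of a single derivative

We first express the variance of (2) through a product of polynomials. We then minimize it, both without and with restrictions on the weights.

### 2.1 Framework

Let $K=k_1+\dots+k_p$ and $N=2K+1$. Throughout, $x_i$ is an interior point, meaning $K<i\le n-K$. Then $Y_i^{(p)}=n^p\sum_{|j|\le K}d_jY_{i+j}$, where

$$\sum_jd_je^{\mathrm ij\omega}=\mathrm i^pF_p(\omega),\qquad F_p=\prod_{L=1}^pA_L,\qquad A_L(\omega)=\sum_{j=1}^{k_L}w_{j,L}\frac{\sin j\omega}{j}.$$

We can write $A_L(\omega)=\sin\omega\,Q_L(\cos\omega)$. Choosing real weights for stage $L$ is equivalent to choosing a real polynomial $Q_L$ of degree less than $k_L$ with $Q_L(1)=1$. The weights are recovered from

$$w_{j,L}=\frac{2j}{\pi}\int_0^\pi \sin\omega\,Q_L(\cos\omega)\sin j\omega\,d\omega .$$

By Parseval's identity,

$$\operatorname{var}(Y_i^{(p)})=\sigma^2n^{2p}\|F_p\|^2,\qquad \|F\|^2=\frac1\pi\int_0^\pi F(\omega)^2\,d\omega .$$

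A sequence has *bias-reduction level* $q$ if

$$\sum_jd_jj^s=p!\,1\{s=p\},\qquad 0\le s<q. \tag{3}$$

Equivalently, $F_p(\omega)=\omega^p+O(\omega^q)$. Every empirical derivative therefore has level $p+2$.

Let $\hat m_q^{(p)}(x_i)$ be the estimator whose sequence minimizes $\sum_{|j|\le K}d_j^2$ subject only to (3). This is the symmetric estimator of Dai et al. (2016) with sequence order $r=2K$. We measure the cost of iteration by

$$R_p=\operatorname{var}(Y_i^{(p)})\big/\operatorname{var}[\hat m_{p+2}^{(p)}(x_i)].$$

### 2.2 Theoretical results

**Theorem 1** *Under model (1), for all $p\ge1$ and all lags $k_1,\dots,k_p\ge1$, the minimum of $R_p$ over real weights is*

$$\prod_{j=1}^p\frac{N^2-j^2}{N^2-(2j-1)^2}. \tag{4}$$

*The minimizers are exactly the following. Partition the zeros of the Jacobi polynomial $P_{K-p}^{(p+1/2,\,p-1/2)}$ into sets $Z_1,\dots,Z_p$ of sizes $k_1-1,\dots,k_p-1$, and take*

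$$Q_L(x)=\prod_{z\in Z_L}\frac{x-z}{1-z}.$$

The proof is in Appendix A.

The minimum depends on the lags only through their sum, and it is $1+O(r^{-2})$ for fixed $p$. For $p=2$ it equals $(N^2-4)/(N^2-9)$. The next result shows that iteration is no obstacle to bias reduction either.

**Theorem 2** *Under model (1), fix $p\ge1$ and $q=p+2\nu$ with an integer $\nu\ge1$. For any lags with $K\ge2p+\nu$, there are real weights for which $Y_i^{(p)}$ has level $q$ and*

$$\operatorname{var}(Y_i^{(p)})=\{1+O(K^{-2})\}\operatorname{var}[\hat m_q^{(p)}(x_i)].$$

*If $m^{(q)}$ is bounded, the two biases differ by $O\{K^{-1}(K/n)^{q-p}\}$.*

The proof is in Appendix A.

### 2.3 Nonnegative and repeated weights

The optimal weights may be negative, and they generally differ between stages. We now ask whether this can be avoided when $k_1=\dots=k_p=k$. Let $R_p^{+}(k)$ be the infimum of $R_p$ over nonnegative weights. Let $R_p^{\mathrm{rep}}(k)$ be the infimum over real weights that are the same at every stage. Put

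$$b_p=\frac{2p^{2p+1}}{(2p+1)!}\sim\frac{(e/2)^{2p}}{2\sqrt{\pi p}}\qquad(p\to\infty).$$

**Theorem 3** *Under model (1) with a common lag $k$, for every $p\ge1$,*

$$b_p\le\liminf_{k\to\infty}R_p^+(k)\le\limsup_{k\to\infty}R_p^+(k)\le\frac{3p}{2p-1}\,b_p,\qquad \liminf_{k\to\infty}R_p^{\mathrm{rep}}(k)\ge b_p .$$

*The weights $w_{j,1}\propto j^2$ and $w_{k,L}=1$ for $L\ge2$ have limiting ratio $3pb_p/(2p-1)$.*

For the second derivative we can solve the nonnegative problem exactly.

**Proposition 1** *Under model (1) with $p=2$ and a common lag $k$, the minimum variance over nonnegative weights is*

$$\frac{3\sigma^2n^4}{2k^3(2k^2+k+1)} .$$

*It is attained by $(w_{1,1},\dots,w_{k,1})\propto(1^2,\dots,(k-1)^2,\tfrac23k^2)$ and $w_{k,2}=1$. In particular, $R_2^+(k)\to16/15$.*

Both results are proved in Appendix B.

The common lag matters here. If all lags but one equal 1, the weights in Theorem 1 are nonnegative. Indeed, the Christoffel–Darboux formula writes the Jacobi polynomial as a positive combination of Gegenbauer polynomials $C_j^{(p)}$, and these have nonnegative coefficients in the basis $C_j^{(1)}$ (Askey, 1975).

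## 3. Simultaneous estimation of several derivatives

Theorem 1 optimizes the last output of (2) and ignores the earlier ones. We now require all outputs to be good. Fix a common lag $k\ge2$ and define

$$\rho_L=\frac{\operatorname{var}(Y_i^{(L)})}{\min\operatorname{var}(Y_i^{(L)})}\ \ge 1,$$

where the minimum is over all real weights for the first $L$ stages. Any one of the ratios $\rho_L$ can be made equal to 1.

**Theorem 4** *Assume model (1) and a common lag $k\ge2$. There are constants $c,C>0$, independent of $k$ and $p$, with the following properties.*

*(i) There is an explicit infinite sequence of stages, with real weights, such that $\rho_L\le CL^C$ for all $L\ge1$.*

*(ii) For every $p\ge1$ and every choice of real weights, $\max_{L\le p}\rho_L\ge c\,p^{c}$.*

The proof is in Appendices C–E.

By (4), $\rho_L\le R_L\le(1-k^{-2})^{-L}\rho_L$. Hence (ii) also holds for the ratios $R_L$ to the direct estimators, and (i) holds for them when $L\le k^2$. For $k\ge\max(2,\sqrt p)$ we obtain, after enlarging $C$,

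$$c\,p^c\le\inf_{\text{weights}}\ \max_{L\le p}R_L\le Cp^C .$$

This contrasts with the exponential loss in Theorem 3.

The reason for (ii) is that a stage can add zeros to $F_L$ but cannot move those already present. A small variance requires very regularly spaced zeros, and a growing set of points cannot be that regular at all times.

## 4. Numerical comparison

We illustrate the results for $p=2$ with a common lag $k$, so that $r=4k$. The entries of Table 1 come from Theorem 1 and Proposition 1, without simulation.

| Sequence order $r$ | 8 | 20 | 40 | 200 | $\infty$ |
|---|---|---|---|---|---|
| Best real weights | 1.069 | 1.012 | 1.003 | 1.000 | 1 |
| Best nonnegative weights | 1.313 | 1.202 | 1.141 | 1.082 | 1.067 |

Table 1: The variance ratio $R_2$.

For $k=2$ the Jacobi zeros are $-1/2$ and $1/4$. They give the stage weights $(1/3,2/3)$ and $(-1/3,4/3)$. The variance is $\sigma^2n^4/72$, against $\sigma^2n^4/77$ for the direct estimator.

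For comparison, suppose that the optimal first-order weights are used twice. As $k\to\infty$, the rescaled sequence tends to the self-convolution of $\frac32t\,1\{|t|\le1\}$, whose squared $L_2$ norm is $54/35$. The corresponding value for the direct estimator is $45/64$, so $R_2\to384/175\approx2.19$. Replacing the second stage by a plain difference quotient at lag $k$ lowers this limit to $16/15$, while the first derivative remains optimally estimated.

## 5. Conclusion

We separated the cost of iterating difference quotients from the cost of choosing their weights poorly. For one derivative of fixed order, suitable real weights asymptotically match the direct estimator at every fixed bias-reduction level. With a large common lag, nonnegative or repeated weights lose exponentially in the order. When one iteration with a common lag serves all orders, a polynomial loss is both unavoidable and achievable.

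These comparisons concern variances on a fixed window. They do not compare mean squared errors after each method has chosen its own window. We have not identified the best exponent in Theorem 4, and the value of $c$ given by the proof is small. Boundary points and unequally spaced designs also remain open.

## Appendix A. Proofs of Theorems 1 and 2

**A linear relaxation.** Let $q=p+2\nu$. Let $\mathcal D$ be the set of real sequences on $\{-K,\dots,K\}$ that satisfy (3) and

$$\sum_j(-1)^jj^sd_j=0,\qquad 0\le s<p. \tag{5}$$

Every empirical derivative of level $q$ lies in $\mathcal D$, since each $A_L$ vanishes at $\pi$. The set is nonempty if $K-p\ge\nu-1$. To see this, multiply $\sin^p\omega$ by the Taylor polynomial of degree $\nu-1$ of $(\omega/\sin\omega)^p$ in the variable $1-\cos\omega$.

The isometry $d_j\mapsto(-1)^pd_{-j}$ preserves $\mathcal D$, so it fixes the unique element $d$ of least norm. The Laurent polynomial $\sum d_jz^j$ is divisible by $(z-z^{-1})^p$, and the quotient is invariant under $z\mapsto z^{-1}$. Thus $d$ corresponds to $F=\sin^p\omega\,Q(\cos\omega)$, where $Q$ is real, $\deg Q\le K-p$ and $Q(1)=1$.

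Adding $(1-x)^\nu H(x)$ to $Q$, with $\deg H\le K-p-\nu$, preserves the constraints. Minimality therefore gives

$$\int_{-1}^1Q(x)H(x)(1-x)^\nu(1-x^2)^{p-1/2}\,dx=0 \tag{6}$$

for all such $H$.

**Proof of Theorem 1.** For $\nu=1$, (6) shows that $Q$ is a multiple of the stated Jacobi polynomial. This polynomial has $K-p=\sum_L(k_L-1)$ simple zeros in $(-1,1)$. Hence $Q$ factors as $Q_1\cdots Q_p$, and its admissible factorizations are exactly those described.

It remains to compute the minimum. The monic discrete Chebyshev polynomial of degree $p$ on $M$ consecutive integers has squared norm

$$h_p(M)=\frac{(p!)^4}{(2p)!(2p+1)!}\prod_{j=-p}^p(M+j)$$

(Szegő, 1975, Section 2.8). Among sequences on these points with vanishing moments below order $p$ and $p$th moment 1, the least sum of squares is $1/h_p(M)$, by the Cauchy–Schwarz inequality.

In both the direct and the relaxed problem we may drop the condition $s=p+1$ in (3), because the minimizer then satisfies it by symmetry. The direct minimum is thus

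$$\frac{(p!)^2}{h_p(N)}=\frac{(2p)!(2p+1)!}{(p!)^2\,N\prod_{j=1}^p(N^2-j^2)}. \tag{7}$$

Conditions (3) and (5) say that the moments below order $p$ vanish separately on the even and on the odd indices. These form grids of spacing 2 with $K+1$ and $K$ points. If their $p$th moments are $p!\,t$ and $p!(1-t)$, the least sum of squares is

$$\frac{(p!)^2}{4^p}\left\{\frac{t^2}{h_p(K+1)}+\frac{(1-t)^2}{h_p(K)}\right\}.$$

When $K=p$, we have $h_p(K)=0$, the value $t=1$ is forced, and the second term is absent. In either case, minimizing over $t$ gives

$$\min\|F_p\|^2=\frac{(p!)^2}{4^p\{h_p(K+1)+h_p(K)\}}=\frac{(2p)!(2p+1)!}{4^p(p!)^2N}\,\frac{(K-p)!}{(K+p)!}. \tag{8}$$

Since $4^p(K+p)!/(K-p)!=\prod_{j=1}^p\{N^2-(2j-1)^2\}$, dividing (8) by (7) gives (4). □

**Proof of Theorem 2.** By (6), $Q$ has at least $K-p-\nu+1>p$ sign changes. Factor it into real linear and quadratic factors, each equal to 1 at $x=1$. If $\deg Q<K-p$, add constant factors and count them as linear.

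Give one linear factor to each stage for which $k_L-1$ is odd. The remaining linear factors are even in number and can be paired. Distributing these pairs and the quadratic factors among the stages realizes $d$ as an empirical derivative.

Put $t_j=j/K$. Consider the vectors $(t_j^s)_j$ for $0\le s<q$ and $((-1)^jt_j^s)_j$ for $0\le s<p$. Their Gram matrix, divided by $K$, has diagonal blocks $G_1,G_2$ that converge to positive definite matrices. Its off-diagonal block $E$ is $O(K^{-1})$, since the sums $\sum_j(-1)^jt_j^s$ are bounded. If $d^*$ is the direct sequence, then, with indices starting at zero,

$$\sum d_j^2=\frac{(p!)^2}{K^{2p+1}}\big[(G_1-EG_2^{-1}E^{\top})^{-1}\big]_{pp},\qquad \sum (d_j^*)^2=\frac{(p!)^2}{K^{2p+1}}\big[G_1^{-1}\big]_{pp}.$$

The ratio is $1+O(K^{-2})$.

Since $d-d^*$ is orthogonal to $d^*$, we get $\sum(d_j-d_j^*)^2=O(K^{-2p-3})$, and hence $\sum|d_j-d_j^*|=O(K^{-p-1})$. The sequence $d-d^*$ annihilates polynomials of degree less than $q$. By Taylor's theorem, the biases differ by $O\{n^pK^{-p-1}(K/n)^q\}$. □

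## Appendix B. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** We show that, under either restriction,

$$\|F_p\|^2\ge\frac{1}{\pi k^{2p+1}}\int_0^\pi\sin^{2p}t\,dt=\binom{2p}{p}4^{-p}k^{-2p-1}. \tag{9}$$

For nonnegative weights, $A_L(\omega)\ge\sin(k\omega)/k\ge0$ on $[0,\pi/k]$, because $\sin t/t$ decreases on $[0,\pi]$. This gives (9).

For repeated weights, let $A_L=A$ and $M=\max|A|$. The Bernstein–Szegő inequality for real trigonometric polynomials of degree at most $k$ states that $(A')^2+k^2A^2\le k^2M^2$ (Borwein and Erdélyi, 1995, Section 5.1). Since $A'(0)=1$, we have $M\ge1/k$. On $[0,\pi]$ the function $|A|$ passes from 0 to $M$ and back to 0. Therefore

$$\int_0^\pi A^{2p}\,d\omega\ge\int_0^\pi\frac{A^{2p}|A'|}{k\sqrt{M^2-A^2}}\,d\omega\ge\frac2k\int_0^M\frac{v^{2p}\,dv}{\sqrt{M^2-v^2}}=\frac{M^{2p}}k\int_0^\pi\sin^{2p}t\,dt,$$

which again gives (9). Dividing (9) by (7), with $N=2pk+1$, and letting $k\to\infty$ yields $b_p$.

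For the weights named in the theorem, $F_p=A_1\{\sin(k\omega)/k\}^{p-1}$ and $\|A_1\|^2\sim3/(2k^3)$. The function $\sin^{2p-2}(k\omega)$ contains only frequencies divisible by $2k$. The function $A_1^2$ has degree $2k$ and top coefficient $O(k^{-4})$. Hence

$$\|F_p\|^2\sim\frac32\binom{2p-2}{p-1}4^{1-p}k^{-2p-1},$$

which is $3p/(2p-1)$ times the bound in (9). □

**Proof of Proposition 1.** Define $\phi_j=|j|-k$ for $0<|j|<2k$, together with $\phi_0=-4k/3$ and $\phi_{\pm2k}=2k/3$. Then $\sum\phi_j^2=\frac23k(2k^2+k+1)$, and

$$\sum_jd_j\phi_j=\sum_{a,b=1}^kw_{a,1}w_{b,2}\,\frac{\phi_{a+b}-\phi_{a-b}}{2ab}.$$

The fraction equals $1/\max(a,b)$ if $a\ne b$ or $a=b=k$, and it exceeds $1/a$ if $a=b<k$. Thus $\sum d_j\phi_j\ge1/k$ for nonnegative weights. The Cauchy–Schwarz inequality gives $\sum d_j^2\ge1/(k^2\sum\phi_j^2)$, which is the claimed bound.

For the stated weights, $d$ is proportional to $\phi$ and $\sum d_j\phi_j=1/k$, so equality holds. The limit $16/15$ follows from (7). □

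## Appendix C. Preliminaries for Theorem 4

From now on, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Put

$$\gamma=\frac{2(k-1)^{(k-1)/2}}{(k+1)^{(k+1)/2}}\le\frac2k .$$

Stirling's formula in (8), with $p=L$ and $K=Lk$, gives $\min\|F_L\|^2\asymp\gamma^{2L}/k$ for all $L\ge1$ and $k\ge2$. Hence

$$\rho_L\asymp k\int_0^\pi\{F_L(\omega)/\gamma^L\}^2\,d\omega. \tag{10}$$

For $0<\omega<\pi$, let $y=\cot^2(\omega/2)$. In this variable, the possible stages are exactly

$$A=2\sqrt y\,(1+y)^{-k}B(y),\qquad B\text{ real and monic of degree }k-1. \tag{11}$$

The interval $S=\{\omega\in(0,\pi):\sin\omega\ge1/k\}$ corresponds to $y\in[\alpha,\beta]$, where $\alpha\beta=1$ and $\alpha+\beta=4k^2-2$. We identify measures on the two intervals, using

$$(\beta-y)(y-\alpha)=4y(k^2-\csc^2\omega),\qquad |dy|=\sqrt y\,(1+y)\,d\omega. \tag{12}$$

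Let $\mu_0$ be the arcsine law on $[\alpha,\beta]$. Its logarithmic potential is classical (Saff and Totik, 1997). For every complex $\zeta$,

$$\int\log|y-\zeta|\,d\mu_0(y)\ge\log\frac{\beta-\alpha}4=\log\big(k\sqrt{k^2-1}\big),$$

with equality for $\zeta\in[\alpha,\beta]$. For $a\ge0$,

$$\int\log(y+a)\,d\mu_0(y)=2\log\frac{\sqrt{\alpha+a}+\sqrt{\beta+a}}2 .$$

The last expression is $2\log k$ for $a=0$ and $\log\{k(k+1)\}$ for $a=1$. Substitution into (11) shows that every stage satisfies

$$\int\log|A/\gamma|\,d\mu_0\ge0, \tag{13}$$

with equality when all zeros of $B$ lie in $[\alpha,\beta]$.

## Appendix D. Proof of Theorem 4(i)

We identify the ideal distribution of zeros and then discretize it, as is usual in weighted approximation (Saff and Totik, 1997).

**Step 1: the ideal distribution.** Let $\mu$ be the measure on $S$ with density

$$\varphi(\omega)=\pi^{-1}\sqrt{k^2-\csc^2\omega}.$$

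Let $W(y)=\sqrt{(y-\alpha)(y-\beta)}$ be the branch that is analytic off $[\alpha,\beta]$ and satisfies $W(y)\sim y$ at infinity. Since $W(0)=-1$ and $W(-1)=-2k$, the function

$$G(y)=\frac k{1+y}-\frac1{2y}-\frac{W(y)}{2y(1+y)}$$

has no poles. It satisfies $G(y)\sim(k-1)/y$ at infinity. By (12), $-\pi^{-1}\operatorname{Im}G(y+\mathrm i0)$ is the density of $\mu$ in the variable $y$. Cauchy's formula gives $G(y)=\int(y-\zeta)^{-1}d\mu(\zeta)$, and so $\mu$ has mass $k-1$.

Define the continuous function

$$U(y)=\int\log|y-\zeta|\,d\mu(\zeta)+\log\frac{2\sqrt y}{\gamma(1+y)^k},\qquad y>0.$$

Then $U'(y)=-\operatorname{Re}W(y)/\{2y(1+y)\}$. So $U$ increases on $(0,\alpha)$, is constant on $[\alpha,\beta]$, and decreases afterwards. The calculation leading to (13) gives $\int U\,d\mu_0=0$. Hence $U\le0$.

Put $g_\omega(z)=\log|\cot^2(\omega/2)-\cot^2(z/2)|$. If $B$ has the zeros $\cot^2(z_j/2)$, it follows that

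$$\log|A(\omega)/\gamma|\le\sum_{j=1}^{k-1}g_\omega(z_j)-\int_Sg_\omega\,d\mu. \tag{14}$$

**Step 2: discretization.** For $0\le\tau\le k-1$, let $z(\tau)$ be the point of $S$ with $\mu$-mass $\tau$ to its left.

**Lemma 1** *Let $a\ge0$ be an integer, $h=2^{1-a}$, and $\theta$ irrational. Let $Z$ consist of the points $z(\tau)$ with $\tau\in(\pm\theta+h\mathbb Z)\cap[0,k-1]$, and put $\mathcal E(f)=\sum_{z\in Z}f(z)-2^a\int f\,d\mu$. Then $\mathcal E(g_\omega)\le C$ for all $\omega\in(0,\pi)$.*

*Proof.* Cut $[0,k-1]$ into cells of length $h$. Each contains two of the points $\tau$, placed symmetrically about its midpoint. The only exception is a final half cell with one point, which occurs when $a=0$ and $k$ is even. A cell contributes to $\mathcal E(f)$ the sum, over its points, of the value of $f$ minus the $\mu$-average of $f$ on the cell.

With $\ell(x)=\log|\sin(x/2)|$, we have

$$g_\omega(z)=\ell(z-\omega)+\ell(z+\omega)-2\ell(z)-2\ell(\omega).$$

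It therefore suffices to show that $\mathcal E\{\ell(\cdot-\omega)\}\le C$ for $|\omega|\le\pi$ and that $\mathcal E(\ell)\ge-C$.

The density $\varphi$ is concave, so it lies below its tangents. Wherever $\varphi'\ne0$, the mass on one side of the point is thus at most $\varphi^2/(2|\varphi'|)$. With $\tau^*=\min(\tau,k-1-\tau)$, this gives

$$|z''(\tau)|/z'(\tau)=|\varphi'|/\varphi^2\le1/(2\tau^*).$$

Hence $z'$ varies by a bounded factor on $[\tau-\tau^*/2,\tau+\tau^*/2]$, and

$$|z(\tau)-z(\tau')|\ge c\,z'(\tau)\min(|\tau-\tau'|,\tau^*).$$

Let $\tau_\omega=z^{-1}(\omega)$ if $\omega\in S$, and $\tau_\omega=0$ otherwise. Let $\Delta(z)$ be the distance from $z$ to $\omega+2\pi\mathbb Z$, and let $\Delta^*(\tau)$ be the distance from $\tau$ to $\{0,\tau_\omega,k-1\}$. The last inequality gives $\Delta(z(\tau))\ge cz'(\tau)\Delta^*(\tau)$. Since $|\ell'(z-\omega)|\le C/\Delta(z)$ and $|\ell''(z-\omega)|\le C/\Delta(z)^2$, we obtain

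$$\left|\frac{d^2}{d\tau^2}\,\ell(z(\tau)-\omega)\right|\le\frac{C}{\Delta^*(\tau)^2}.$$

The symmetric two-point rule is exact for linear functions of $\tau$. So a cell on which $\Delta^*\ge h$ contributes at most $Ch^2/(\min\Delta^*)^2$ in absolute value. These contributions sum to at most $C\sum_{j\ge1}j^{-2}$.

A bounded number of cells remain. Let $I\subset S$ be the image of one of them. By concavity, $\varphi$ is at most twice its Lebesgue average on $I$. Also, $\ell(z-\omega)=\log\Delta(z)+O(1)$, and $\Delta$ is 1-Lipschitz. Each point of the cell therefore contributes at most

$$C+\frac2{|I|}\int_I\log\left(1+\frac{|I|}{\Delta(z)}\right)dz\le C.$$

This proves the upper bound.

For the lower bound, take $\omega=0$. Each remaining cell then lies in $\{\tau\le4\}$ or in $\{\tau\ge k-5\}$. Since $\varphi\ge ck$ on $[\pi/k,\pi-\pi/k]$, we have $z\asymp1/k$ in the first case and $z\asymp1$ in the second. In both cases $\ell$ has bounded oscillation on the cell. □

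**Step 3: the stages.** Let $\xi_0,\xi_1,\xi_2,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be the van der Corput sequence, obtained by reflecting the binary digits of the index about the binary point. Use $w_{j,1}\propto j^2$ at stage 1. For $L\ge2$, put $\theta_L=\sqrt2+2\xi_{L-2}$, and let $B$ in (11) have the zeros

$$\cot^2\{z(\tau)/2\},\qquad\tau\in(\pm\theta_L+2\mathbb Z)\cap[0,k-1].$$

Exactly one such $\tau$ lies between any two consecutive integers, so there are $k-1$ zeros.

The indices $0,\dots,L-2$ split into at most $1+\log_2L$ blocks of the form $\{b2^a,\dots,(b+1)2^a-1\}$. On such a block, the $\xi_j$ form a coset of $2^{-a}\mathbb Z$ modulo 1. The zeros of the corresponding stages therefore form a set as in Lemma 1. By (14), the product of $|A/\gamma|$ over the block is at most $e^C$.

It follows that $|F_L/\gamma^L|\le CL^C|A_1/\gamma|$. Since $\rho_1=1$, (10) gives $\rho_L\le CL^C$. □

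## Appendix E. Proof of Theorem 4(ii)

It suffices to treat $p=2^D$ with $D\ge1$. In each stage, replace every zero $\zeta$ of $B$ in (11) by $\max(\operatorname{Re}\zeta,0)$. This does not increase $|A_L(\omega)|$ for any real $\omega$, so it does not increase any $\rho_L$. We may therefore assume that every $A_L$ has only real zeros.

Let $M=\max_{L\le p}\rho_L$. We may also assume $M\le p$, since otherwise there is nothing to prove. Put $u(t,L)=\log|F_L(t/k)/\gamma^L|$. By (10),

$$\int_0^{\pi k}e^{2u(t,L)}\,dt\le CM,\qquad 1\le L\le p. \tag{15}$$

Let $\mathbb E$ denote the uniform average over $(t,L)\in[2,3]\times\{1,\dots,p\}$. We show that $\mathbb Eu$ is not very negative, and that $u$ fluctuates on each of $D$ scales. Together these facts force $\mathbb Ee^{2u}$ to be large.

**Step 1: the mean of $u$.** By (12), the density of $t=k\omega$ under $\mu_0$ is

$$\psi(t)=\frac{\cot(\omega/2)}{\pi k\sqrt{k^2\sin^2\omega-1}},\qquad\omega\in S.$$

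It is at least $c$ on $[2,3]$. Put $t_0=k\arcsin(1/k)\ge1$. For $t_0<t\le\pi k/2$ we have

$$\psi(\pi k-t)\le\psi(t)\le Ct^{-1}(t-t_0)^{-1/2},$$

and so $\int\psi^{4/3}\,dt\le C$. Jensen's inequality, Hölder's inequality and (15) give, for each $L$,

$$\int u^+\psi\,dt\le2\log\left(1+\int e^{u/2}\psi\,dt\right)\le C(1+\log M).$$

By (13), $\int u^-\psi\,dt\le\int u^+\psi\,dt$. Hence

$$\mathbb Eu\ge-C(1+\log M). \tag{16}$$

**Step 2: logarithmic derivatives.** Hadamard's factorization gives

$$A_L(t/k)=\frac tk\prod_{z>0}\left(1-\frac{t^2}{z^2}\right),$$

where $z$ runs over the positive zeros of $t\mapsto A_L(t/k)$, with multiplicity. We call these the zeros of stage $L$. Define

$$s_L(t)=\frac1t+\sum_{z>0}\left(\frac1{t-z}+\frac1{t+z}\right),\qquad\kappa_L=1+\sum_{z>0}\frac2{1+z^2}.$$

Then $s_L$ is the derivative of $\log|A_L(t/k)|$, and $s_L(\mathrm i)=-\mathrm i\kappa_L$. Stage $L$ has at most $9\kappa_L$ zeros in $[1,4]$.

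Using $\log(1+z^{-2})\ge1/(1+z^2)$, then the Cauchy–Schwarz inequality, and then (10), we find

$$k^{-p}\exp\Big\{\tfrac12\sum_{L\le p}(\kappa_L-1)\Big\}\le|F_p(\mathrm i/k)|\le e^p\sqrt{2pk+1}\,\|F_p\|\le C\sqrt{pM}\,(e\gamma)^p.$$

Since $k\gamma\le2$ and $M\le p$, there is an absolute constant $C_0$ such that

$$\sum_{L\le p}\kappa_L\le C_0p. \tag{17}$$

Now let $s=\sum a_Ls_L$, with $a_L\ge0$ not all zero, and let $\kappa=\sum a_L\kappa_L$. The function $s$ decreases between its poles and maps the upper half-plane into the lower one. For $v>0$, the function $e^{-\mathrm ivs}$ is thus bounded and analytic in the upper half-plane. Poisson's formula at $\mathrm i$ gives

$$\int_{\mathbb R}e^{-\mathrm ivs(t)}\frac{dt}{\pi(1+t^2)}=e^{-v\kappa}.$$

So $s$ maps the standard Cauchy law to the Cauchy law with scale $\kappa$. For Lebesgue measure on $[1,4]$ and any $x>0$, this implies

$$\big|\{|s|<x\}\big|\le \frac{Cx}{\kappa},\qquad\big|\{|s|>x\}\big|\le \frac{C\kappa}{x},\qquad\int_1^4|s|^{3/4}\,dt\le C\kappa^{3/4}. \tag{18}$$

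**Step 3: boxes.** Let $\delta\le1$ be a power of $1/2$, to be fixed below. For $1\le j\le D$, split $\{1,\dots,p\}$ into consecutive blocks $T$ of size $2^j$, and split $[2,3]$ into intervals $J$ of length $\delta2^{-j}$. We say that these have generation $j$. Let $h_T$ and $h_J$ equal $-1$ on the first half of their set, $+1$ on the second half, and 0 elsewhere. Put

$$\kappa(T)=\sum_{L\in T}\kappa_L,\qquad\bar s_T=\frac1{|T|}\sum_{L\in T}\Big\{\sum_{L'\ge L}h_T(L')\Big\}s_L .$$

The coefficients in braces lie in $[0,|T|/2]$ and sum to $|T|^2/4$. The Cauchy scale of $\bar s_T$ therefore lies between $|T|/4$ and $\kappa(T)$.

The derivative of $\sum_Lh_T(L)u(t,L)$ in $t$ is $|T|\bar s_T(t)$. Suppose that no stage in $T$ has a zero in the closed interval $J$, where $J$ and $T$ may have different generations. Integration by parts and the mean value theorem give

$$\mathbb E(u\,h_Jh_T)=\frac{|T|}{p}\int_J\operatorname{dist}(t,J^c)\,\bar s_T(t)\,dt=\frac{|T||J|^2}{4p}\,\bar s_T(t^*) \tag{19}$$

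for some $t^*\in J$.

Let $\Lambda$ be a large constant. A box $J\times T$, with both factors of generation $j$, is called *good* if the following four conditions hold.

- (a) $\kappa(T)\le8C_0|T|$.
- (b) No stage in $T$ has a zero in the closed interval formed by $J$ and its two neighbours of the same length.
- (c) $|\bar s_T|\ge\delta|T|$ on $J$.
- (d) $|\bar s_{T'}|\le\Lambda2^{j-i}|T|$ on $J$, for every block $T'\subset T$ of generation $i<j$.

By (17), condition (a) fails for at most one eighth of the blocks. Fix a block $T$ that satisfies (a). Its stages have at most $C|T|$ zeros in $[1,4]$, so the intervals violating (b) have total length at most $C\delta$.

By monotonicity and (18), the set $\{t\in[1,4]:|\bar s_T|<\delta|T|\}$ is a union of at most $C|T|$ intervals and has measure at most $C\delta$. Hence the intervals violating (c) also have total length at most $C\delta$.

Under (b), each $\bar s_{T'}$ with $T'\subset T$ is monotone across $J$ and its neighbours. Consequently,

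$$|\bar s_{T'}|\ge\sup_J|\bar s_{T'}|\quad\text{throughout at least one neighbour of }J. \tag{20}$$

By (18) and (20), the intervals that satisfy (b) but violate (d) have total length at most

$$\sum_{i<j}\ \sum_{T'\subset T\text{ of generation }i}\frac{C\kappa(T')}{\Lambda2^{j-i}|T|}\le\frac C\Lambda .$$

We can therefore fix absolute constants $\delta$ and $\Lambda$ such that, in every generation, the good boxes have total probability at least $1/2$.

On a good box, $\bar s_T$ has constant sign on $J$. Let $f_j$ equal this sign times $h_Jh_T$ on each good box of generation $j$, and zero elsewhere. By (19) and (c),

$$\mathbb E(uf_j)\ge\delta^2/8. \tag{21}$$

**Step 4: the Riesz product.** For $0<\eta\le1/4$, let $\Psi=\prod_{j=1}^D(1+\eta f_j)>0$. For fixed $L$, the $f_j$ are martingale differences in $t$, bounded by 1. Hence

$$\mathbb E\Psi=1,\qquad\mathbb E(\Psi\log\Psi)\le\log\mathbb E\Psi^2\le D\eta^2. \tag{22}$$

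Grouping the terms of the product by their smallest and largest index gives

$$\Psi=1+\eta\sum_jf_j+\eta^2\sum_{i<j}f_{ij},\qquad f_{ij}=f_if_j\prod_{i<l<j}(1+\eta f_l).$$

Fix $i<j$ and put $d=j-i$. Let $J$ have generation $j$, let $T'$ have generation $i$, and let $T\supset T'$ have generation $j$. On $J\times T'$, the function $f_i$ is a constant multiple of $h_{T'}$, the function $f_j$ is a constant multiple of $h_J$, and the intermediate $f_l$ are constant. Thus $f_{ij}$ is a multiple of $h_Jh_{T'}$ there. The multiplier is at most $(5/4)^d$ in absolute value, and it vanishes unless $J\times T$ is good.

Let $T$ satisfy (a), and put $H=\Lambda2^d|T|$. By (d), (20) and (18),

$$\sum_{J:\,J\times T\text{ good}}|J|\sup_J|\bar s_{T'}|\le2\int_1^4\min(|\bar s_{T'}|,H)\,dt\le CH^{1/4}\kappa(T')^{3/4}.$$

Sum this over the $2^d$ blocks $T'\subset T$. By Hölder's inequality and (a), the result is at most

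$$CH^{1/4}2^{d/4}\kappa(T)^{3/4}\le C2^{d/2}|T|.$$

Now apply (19) to each $J\times T'$, note that $|T'||J|=\delta2^{-d}$, and sum over the at most $p/|T|$ blocks $T$. This gives

$$|\mathbb E(uf_{ij})|\le C(5/4)^d\,2^{-d/2}.$$

Since $5/4<\sqrt2$, there is an absolute constant $C_1$, independent of $\eta$, such that

$$\sum_{i<j}|\mathbb E(uf_{ij})|\le C_1D. \tag{23}$$

**Step 5: conclusion.** Jensen's inequality under the probability density $\Psi$ gives

$$\log\mathbb Ee^{2u}\ge2\,\mathbb E(u\Psi)-\mathbb E(\Psi\log\Psi).$$

Inserting (15), (16) and (21)–(23), we obtain

$$\log(CM)\ge-C(1+\log M)+D\left\{\frac{\eta\delta^2}4-(2C_1+1)\eta^2\right\}.$$

Take $\eta=\delta^2/\{8(2C_1+1)\}$. The expression in braces is then a positive absolute constant, so $\log M\ge cD-C$. Since $p=2^D$, this proves $M\ge c\,p^c$. □
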